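# Stochastic Bandits with Knapsacks and Predictions: The Full-Feedback Trade-off against the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Drago, Celli and Eliáš [2024] gave an algorithm for stochastic Bandits with Knapsacks with full feedback which always has regret $\widetilde O(\sqrt T)$ and which matches the fixed equilibrium strategy when its prediction is perfect. We show that the second guarantee cannot be extended to the optimal dynamic policy. Against this benchmark, with nine resources, an algorithm whose regret under perfect predictions is at most $C\in[1,\sqrt T]$ has regret $\Omega(\min\{\eta T,\,T/C,\,T^{2/3}\})$ under some prediction with error at most $\eta$. This holds even if the entire input distribution is predicted. If only the mean rewards and costs are predicted, then also $C=\Omega(T^{1/4})$.

For predicted means, these bounds determine the consistency–robustness trade-off up to logarithmic factors. With full feedback, linear budgets and constantly many actions and resources, we achieve regret $\widetilde O(\min\{C+\eta T,\,T/C,\,T^{2/3}\})$ for every $C\in[T^{1/4},\sqrt T]$. We make no claim about running time.

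## 1 INTRODUCTION

In *Bandits with Knapsacks* (BwK), a learner chooses an action in each of $T$ rounds, collects a reward, and pays a cost in each of $m$ resources. Play ends when time or one of the budgets runs out [Badanidiyuru et al., 2018]. For i.i.d. inputs, the original benchmark is the *optimal dynamic policy*, which knows the input distribution and may react to the costs it has paid. The minimax regret is $\widetilde\Theta(\sqrt T)$.

Drago et al. [2024] asked whether predictions can improve on this rate. Their full-feedback algorithm receives a predicted equilibrium of the Lagrangian game, follows it while it passes a test, and otherwise switches to a worst-case algorithm. They obtain pseudo-regret $0$ with a perfect prediction (*consistency*), a bound linear in the error for small errors (*smoothness*), and $\widetilde O(\sqrt T)$ always (*robustness*). Unlike their adversarial algorithms, this one needs no trade-off parameter.

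These guarantees refer to two different benchmarks. The robustness bound holds against the optimal policy. The proofs of consistency and smoothness compare with the fixed equilibrium strategy, played until the budget runs out. That strategy ignores random fluctuations of the costs and can itself be $\Theta(\sqrt T)$ behind the optimal policy, which is as much as the prediction was meant to save. We therefore ask: *how much can a prediction help when all three guarantees are measured against the optimal policy?*

### 1.1 OUR RESULTS

Throughout, inputs are i.i.d., feedback is full, and regret is measured against the optimal dynamic policy. The number $n$ of actions, the number $m$ of resources and the per-round budget $\rho$ are constants. A *mean prediction* specifies the expected reward and costs of every action. Its error $\eta$ is the largest error in any entry.

**Theorem 1.1.** *For every $C\in[T^{1/4},\sqrt T]$ there is an algorithm which, given a mean prediction of unknown error $\eta$, has regret*
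$$\widetilde O\big(\min\{C+\eta T,\ T/C,\ T^{2/3}\}\big).$$

Our main result is that the trade-off parameter $C$ is unavoidable, however detailed the prediction is.

**Theorem 1.2.** *Let $n=13$, $m=9$, $\rho=1/2$, $C\in[1,\sqrt T]$ and $\eta\in(0,1]$. If an algorithm has regret at most $C$ whenever its prediction is perfect, then it has regret*
$$\Omega\big(\min\{\eta T,\ T/C,\ T^{2/3}\}\big)$$
*on some input with prediction error at most $\eta$. This holds for mean predictions, and also for predictions of the entire distribution with error measured in total variation.*

In particular, an algorithm that retains the worst-case bound $\widetilde O(\sqrt T)$ has regret $\widetilde\Omega(\sqrt T)$ on some input that was predicted perfectly. The restriction $C\ge T^{1/4}$ in Theorem 1.1 is also necessary.

**Theorem 1.3.** *For $n=13$, $m=9$ and $\rho=1/2$, every algorithm has regret $\Omega(T^{1/4})$ on some input for which it receives a perfect mean prediction.*

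Thus, for these parameters and up to logarithmic factors, mean predictions allow consistency $C\le\sqrt T$ together with robustness $R$ exactly when
$$C\ge T^{1/4}\qquad\text{and}\qquad R\ge\min\{T^{2/3},\,T/C\}.$$

Finally, equilibrium predictions do not improve the minimax rate even when robustness is not required.

**Theorem 1.4.** *For $n=4$, $m=1$ and $\rho=1/2$, every algorithm has regret $\Omega(\sqrt T)$ on some input for which it is told all equilibria of the expected Lagrangian game.*

The hard instances depend on $T$. The lower bounds extend to larger $n$ and $m$ by padding, and they apply to bandit feedback as well.

Theorems 1.2 and 1.3 come from one construction, with two actions whose cost fluctuations affect different resources. The loss from fluctuations is concave in the number of pulls, so abandoning one action for the other after $N$ pulls costs $\Omega(\sqrt N)$. Observations are free under full feedback, but the learner cannot afford to wait for them.

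**Organization.** Section 3 proves Theorem 1.1. Section 4 proves the lower bounds and can be read independently of Section 3.

### 1.2 RELATED WORK

**Bandits with Knapsacks.** Flajolet and Jaillet [2015] observed that fixed strategies lose $\Omega(\sqrt T)$ to cost fluctuations, and obtained logarithmic regret under additional assumptions. Sankararaman and Slivkins [2021] characterized when logarithmic regret is possible. Their $\Omega(\sqrt T)$ lower bounds perturb the means, whereas the two instances in Theorem 1.3 have identical means. Vera et al. [2021] obtained constant regret for several allocation problems against benchmarks tighter than the linear relaxation.

**Predictions and regret trade-offs.** The closest work is Drago et al. [2024], from which we take the idea of checking the prediction and switching. Lyu and Cheung [2023] study BwK with predicted demand. An et al. [2024] use predicted shadow prices in a model where each request is seen before the decision. Under their assumptions, the stochastic regret improves with the accuracy of the prediction and never exceeds $\widetilde O(\sqrt T)$.

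Without budgets, regret $C$ against one favored arm forces regret $\Omega(T/C)$ against another under bandit feedback [Lattimore, 2015]. Under full feedback, favoring a baseline costs only logarithmic factors [Even-Dar et al., 2008]. Theorem 1.2 shows that budgets create a polynomial trade-off under full feedback.

**Stochastic control.** Holding a control constant on blocks is a standard approximation, for which Jakobsen et al. [2019] proved a rate of order $1/4$. Lemma 3.3 is a discrete version of the doubling of variables used in continuous dependence estimates [Jakobsen and Karlsen, 2002].

## 2 PRELIMINARIES

In round $t$ the learner chooses one of $n$ actions $a_t$. Then an input $(f_t,c_t)$ is drawn independently from a distribution $P$ and revealed in full. The learner receives $f_t(a_t)\in[0,1]$ and pays $c_t(a_t)\in[0,1]^m$. One action is *void*, with zero reward and costs.

Each resource has budget $B=\rho T$, where $\rho\in(0,1]$. The run ends after round $T$, or in the first round in which a budget is exceeded. In the latter case that round gives no reward.

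We write $\bar f\in[0,1]^n$ and $\bar c\in[0,1]^{m\times n}$ for the means. A mean prediction $(f^A,c^A)$ has the same form and is zero on the void action.

**Benchmarks.** $\mathrm{OPT}$ is the largest expected reward of a learner that knows $P$. The regret $\mathrm{Reg}$ of an algorithm is $\mathrm{OPT}$ minus its expected reward.

A *plan* is a vector $u\in\mathbb R_+^n$ with sum $T$. Let $\mathrm{LP}$ be the maximum of $\bar f\cdot u$ over plans with $\bar cu\le B\mathbf 1$, and define $\mathrm{LP}^A$ in the same way from the prediction.

We often use the following *scaling argument*. Suppose all budgets are at least $b$ and a plan exceeds them by at most $v$. Multiplying it by $b/(b+v)$ and filling up with the void action makes it feasible and loses at most $Tv/b$ reward. Applying this to the expected action counts of a policy, and to the optimal plans, gives
$$\mathrm{OPT}\le \mathrm{LP}+1/\rho,\qquad |\mathrm{LP}-\mathrm{LP}^A|=O(\eta T).$$

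**Tools.** We use two published results.

**Proposition 2.1** (Badanidiyuru et al. [2018]). *There is an algorithm $\mathrm{ALG}^{WC}$ which, on any instance with horizon $s$ and all budgets at least $\rho s/2$, has expected reward at least the LP value of that instance minus $\widetilde O(\sqrt s)$.*

We run it with each budget reduced by 1, so that it never overspends.

**Proposition 2.2** (Zhai [2018], Theorem 1.1). *Consider $K$ i.i.d. centered vectors in $\mathbb R^m$ with covariance $\Sigma$ and Euclidean norm at most $b$. The law of their sum is within quadratic Wasserstein distance $\mathcal W_2\le5\sqrt m\,b(1+\log K)$ of $\mathcal N(0,K\Sigma)$.*

We assume that $T$ is large and put $\ell=\log T$. An event is *overwhelmingly likely* if it fails with probability $O(T^{-k})$ for every $k$. All rewards and payoffs along actual runs are $O(T)$, so such failures change their expectations by $o(1)$.

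## 3 UPPER BOUND

Let $t_0=\lceil C^2\rceil\ge\sqrt T$. If $t_0>T/\ell^4$, then $\mathrm{ALG}^{WC}$ already satisfies Theorem 1.1, so assume $t_0\le T/\ell^4$. Set
$$K=\lceil\sqrt T\rceil,\qquad D=K\lceil \ell^3t_0/K\rceil=o(T),\qquad \Lambda=2/\rho .$$

After $t_0$ rounds of observation, our algorithm plays actions in blocks of $K$ rounds. Block costs are nearly Gaussian, so predicted means and estimated covariances suffice for planning. About $D$ pulls of each action are held back and used at the end to meet the budgets.

### 3.1 THE BLOCK GAME

For a plan $u$ and a cost deviation $z\in\mathbb R^m$, let
$$v(u,z)=\max_j\big((c^Au)_j+z_j-B\big)^+,\qquad \psi(u,z)=f^A\cdot u-\Lambda v(u,z).$$
Call $u$ *good* if it is integral and $\psi(u,0)\ge \mathrm{LP}^A-\ell^2\sqrt T$. Rounding down an optimal plan for $\mathrm{LP}^A$ and filling up with the void action gives a good plan. By scaling, $f^A\cdot u\le \mathrm{LP}^A+v(u,0)/\rho$. Hence good plans satisfy
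$$v(u,0)\le\rho\ell^2\sqrt T,\qquad |f^A\cdot u-\mathrm{LP}^A|\le \ell^2\sqrt T. \tag{3.1}$$
Define $x(u)_a=K\lceil (u_a-D)^+/K\rceil$. Since $K\le D/2$,
$$u_a-D\ \le\ x(u)_a\ \le\ (u_a-D/2)^+\ \le\ \Big(1-\frac D{2T}\Big)u_a. \tag{3.2}$$

The *block game* has states $(x,z)$ and starts at $(0,0)$. The player has two kinds of options.

- **Move $a$.** This is legal if $x+Ke_a\le x(u)$ for some good $u$. It leads to $(x+Ke_a,z+Y)$ for a random vector $Y$.
- **Stop.** This is legal if $x=x(u)$ for some good $u$. It pays $\Psi(x,z)$, the maximum of $\psi(u,z)$ over such $u$.

Some option is always legal, and there are at most $T/K\le\sqrt T$ moves. Let $Q_a$ be the law of a sum of $K$ independent copies of $c_t(a)-\bar c(a)$. Let $V(x,z)$ be the value of the game when move $a$ draws $Y\sim Q_a$.

**Lemma 3.1.** *If $\eta\le1/\sqrt T$, then $V(0,0)\ge \mathrm{OPT}-O(\eta T+\ell\sqrt D)$.*

*Proof.* Consider an auxiliary problem with known $P$, exactly $T$ pulls and no budgets. Its payoff is $\psi(u,Z)$, where $u$ counts the pulls and $Z$ sums their centered costs. Let $V'$ be its value.

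Any BwK policy, continued with the void action, has $v(u,Z)\le1+\eta T$. Thus $V'\ge \mathrm{OPT}-O(1+\eta T)$. Playing a rounded optimal plan for $\mathrm{LP}^A$ also shows that $V'\ge \mathrm{LP}^A-O(\sqrt T)$.

Fix the optimal auxiliary policy given by backward induction, which depends only on the current counts and deviation. Its value functions are $\Lambda$-Lipschitz in the deviation for $\|\cdot\|_\infty$. Along its run they therefore form a martingale with increments bounded by $\Lambda$. By Azuma's inequality, it is overwhelmingly likely that $\psi(u,Z)\ge V'-\ell\sqrt T$ and $\|Z\|_\infty\le\ell\sqrt T$. In that case $u$ is good.

We simulate this policy in the block game. We may let the player randomize and see the summands of each block after the move, since this does not change the value of a finite-horizon Markov decision process. The first $D$ samples of each action are drawn privately. Later samples come from blocks, and the player makes move $a$ whenever it needs a sample of $a$ and has none left. If a required move or the final stop is illegal, the player finishes arbitrarily.

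If the simulated policy's final plan $u$ is good, then all moves are legal and the player can stop at a state $(x(u),z)$. The difference $z-Z$ consists of the unused summands of the last blocks, minus the private samples. These are $2n$ sums of at most $D$ consecutive terms of bounded centered i.i.d. sequences. By Hoeffding's inequality and a union bound over their endpoints, $\|z-Z\|_\infty=O(\ell\sqrt D)$ is overwhelmingly likely. Hence $V(0,0)\ge V'-O(\ell\sqrt D)$. $\square$

The learner does not know $Q_a$. With $N=\lfloor t_0/2\rfloor$, it computes
$$\hat\Sigma_a=\frac1N\sum_{s=1}^N y_sy_s^\top,\qquad y_s=\frac{c_{2s}(a)-c_{2s-1}(a)}{\sqrt2}.$$
Let $\mathcal Q_a$ be the set of centered laws within $\mathcal W_2$-distance $\ell^2$ of $\mathcal N(0,K\hat\Sigma_a)$.

**Lemma 3.2.** *It is overwhelmingly likely that $Q_a\in\mathcal Q_a$ for all $a$.*

*Proof.* Fix $a$ and omit it from the notation. Work in an eigenbasis of the true covariance $\Sigma$, with eigenvalues $\sigma_j$, and put $\beta=\ell^2/N$. The $(i,j)$ entry of $y_sy_s^\top$ has mean $\Sigma_{ij}$, absolute value at most $m$, and variance at most $m\sigma_j$. By Bernstein's inequality, with probability $1-e^{-\Omega(\ell^2)}$,
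$$|\hat\Sigma_{ij}-\Sigma_{ij}|\le\sqrt\beta\,g_j\quad\text{for all }i,j,\qquad\text{where } g_j=\sqrt{\sigma_j+\beta}.$$
Let $G=(\Sigma+\beta I)^{1/2}$ and $\hat G=(\hat\Sigma+\beta I)^{1/2}$. Since $Ge_j=g_je_j$,
$$(\hat G+g_jI)(\hat G-G)e_j=(\hat\Sigma-\Sigma)e_j .$$
As $\hat G$ is positive definite, $\|(\hat G-G)e_j\|_2\le\sqrt{m\beta}$. Removing $\beta I$ changes each square root by at most $\sqrt\beta$ in operator norm. So $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F=O(\sqrt\beta)$.

Applying both square roots to one standard Gaussian vector gives
$$\mathcal W_2\big(\mathcal N(0,K\hat\Sigma),\mathcal N(0,K\Sigma)\big)=O(\sqrt{K\beta})=O(\ell).$$
Proposition 2.2 adds another $O(\ell)$, and the total is below $\ell^2$. $\square$

Let $U(x,z)$ be the value of the block game when, after each move $a$, an adversary chooses the law of $Y$ from $\mathcal Q_a$. It is defined by backward induction from quantities known to the learner, and it is $\Lambda$-Lipschitz in $z$ for $\|\cdot\|_\infty$. The next lemma shows that the errors of the individual blocks add in squares.

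**Lemma 3.3.** *If $Q_a\in\mathcal Q_a$ for all $a$, then $U(0,0)\ge V(0,0)-2\Lambda\ell^2T^{1/4}$.*

*Proof.* Let $k(x)$ be the largest possible number of further moves from $x$. We prove by induction on $k(x)$ that, for all $z,z'$,
$$U(x,z)\ge V(x,z')-\Lambda\sqrt{\|z-z'\|_2^2+4\ell^4k(x)} .$$
At $(x,z)$, take the option that is optimal for $V$ at $(x,z')$. It is legal, because legality depends only on $x$. If it is to stop, the claim follows from the Lipschitz property of $\Psi$.

Suppose it is move $a$, and the adversary chooses $Q\in\mathcal Q_a$. Couple $Y\sim Q$ and $Y'\sim Q_a$ so that $\mathbb E\|Y-Y'\|_2^2\le4\ell^4$. Both are centered, so
$$\mathbb E\|z+Y-z'-Y'\|_2^2\le\|z-z'\|_2^2+4\ell^4.$$
The induction hypothesis and Jensen's inequality give the claim. Finally, $k(0)\le\sqrt T$. $\square$

### 3.2 THE ALGORITHM

> **Algorithm 1**
>
> 1. Run $\mathrm{ALG}^{WC}$ for $t_0$ rounds with budgets $\rho t_0$. Compute $U$.
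> 2. Play the block game optimally for $U$. To make move $a$, play $a$ for $K$ rounds and let $Y$ be their total cost minus $Kc^A(a)$.
> 3. When the game stops at $(x,z)$, let $u$ attain $\Psi(x,z)$ and set
> $$\gamma=\frac{t_0}T+\frac{v(u,z)+\ell^2\sqrt D}{B},\qquad w_a=\lfloor(1-\gamma)u_a\rfloor .$$
> Play each action $a$ another $(w_a-x_a)^+$ times. Use the void action in any remaining rounds.
>
> **Check.** After each round $t\in[t_0,B/2]$, compare the empirical means of the first $t$ inputs with the prediction. If some entry differs by more than $\ell/\sqrt t$, run $\mathrm{ALG}^{WC}$ on the remaining rounds and budgets.

By (3.2), an uninterrupted Step 2 lasts between $T-nD$ and $T-D/2$ rounds. It therefore fits within the horizon, and all checks precede Step 3.

We analyze the run as if exceeding a budget did not end it, and show that budgets are in fact respected. Call the run *clean* if the following two conditions hold.

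- For each $t$, the empirical means of the first $t$ inputs are within $\ell/(2\sqrt t)$ of the true means.
- In each interval of $s$ rounds, the costs paid are within $\ell\sqrt s$ of the total mean costs of the chosen actions.

By Azuma's inequality, a clean run is overwhelmingly likely. In a clean run, passing the check at time $t$ implies $\eta\le2\ell/\sqrt t$, and all checks pass if $\eta\le1/\sqrt T$.

**Lemma 3.4.** *In a clean run in which all checks pass, no budget is exceeded, $\|z\|_\infty=O(\ell\sqrt T)$, and Steps 2 and 3 play each non-void action $a$ exactly $w_a$ times. Moreover,*
$$\bar f\cdot w\ge\psi(u,z)-\frac{t_0}T\mathrm{LP}-O(\eta T+\ell^2\sqrt D).$$

*Proof.* The last check gives $\eta=O(\ell/\sqrt T)$. Hence $\|z\|_\infty\le\eta T+\ell\sqrt T=O(\ell\sqrt T)$, and (3.1) gives $v(u,z)=O(\ell^2\sqrt T)$. Since $D\ge\ell^3t_0$, we obtain $t_0\le\gamma T\le D/2$. Thus $t_0+\sum_aw_a\le T$. Also $x\le w$, by (3.2) and integrality.

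Step 3 has at most $nD$ non-void rounds. Its costs differ from the predicted ones by at most $\eta nD+\ell\sqrt{nD}=O(\ell\sqrt D)$. Also $\gamma\|z\|_\infty=O(\ell\sqrt D)$. The total consumption of resource $j$ is therefore at most
$$\begin{aligned}
\rho t_0+(1-\gamma)\big((c^Au)_j+z_j\big)+O(\ell\sqrt D)
&\le\rho t_0+(1-\gamma)B+v(u,z)+O(\ell\sqrt D)\\
&=B-\ell^2\sqrt D+O(\ell\sqrt D)\le B .
\end{aligned}$$
Since $f^A\cdot u\le T$,
$$\bar f\cdot w\ge\Big(1-\frac{t_0}T\Big)f^A\cdot u-\frac{v(u,z)+\ell^2\sqrt D}\rho-n-\eta T .$$
To finish, use $\Lambda\ge1/\rho$, the bound $f^A\cdot u\le\mathrm{LP}+O(\eta T)+\ell^2\sqrt T$ from (3.1), and $t_0/\sqrt T\le\sqrt D$. $\square$

### 3.3 ROBUSTNESS, SMOOTHNESS AND CONSISTENCY

By Proposition 2.1, Step 1 has expected reward at least $(t_0/T)\mathrm{LP}-\widetilde O(\sqrt{t_0})$.

**Lemma 3.5** (Robustness). *For every prediction, $\mathrm{Reg}=\widetilde O\big(\sqrt T+\min\{\eta T,\,T/C,\,T^{2/3}\}\big)$.*

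*Proof.* It suffices to bound how far the rounds after $t_0$ fall short of $(1-t_0/T)\mathrm{LP}$. Suppose the run is clean and all checks pass. Then $\eta T=\widetilde O(\sqrt T)$ and $\psi(u,z)\ge \mathrm{LP}-\widetilde O(\sqrt T)$, so the shortfall is $\widetilde O(\sqrt T)$ by Lemma 3.4.

Now condition on a history that is clean up to a first failed check at time $t$. All remaining budgets are at least $B/2$. Thus $\mathrm{ALG}^{WC}$ earns at least $\mathrm{LP}'-\widetilde O(\sqrt T)$ in expectation, where $\mathrm{LP}'$ is the LP value of the remaining instance. If $t=t_0$, then $\mathrm{LP}'\ge(1-t_0/T)\mathrm{LP}$ and we are done. Otherwise the previous check passed, so $\eta=O(\ell/\sqrt t)$. We bound $\mathrm{LP}'$ in two ways.

First, $\mathrm{LP}'\ge(1-t/B)\mathrm{LP}\ge\mathrm{LP}-t/\rho$.

Second, let $x'$ count the actions played in rounds $t_0+1,\dots,t$. All moves were legal, so (3.2) gives $x'\le u':=(1-t_0/T)u$ for some good $u$. The vector $u'-x'$ is a plan for the remaining $T-t$ rounds. By (3.1) and cleanness, its mean cost exceeds the remaining budgets by $O(\ell^2\sqrt T+\eta T)$. Scaling and (3.1) give
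$$\bar f\cdot x'+\mathrm{LP}'\ge(1-t_0/T)\mathrm{LP}-O(\ell^2\sqrt T+\eta T).$$

The shortfall is therefore $\widetilde O(\sqrt T+\min\{t,\eta T\})$. Finally, $\eta T=\widetilde O(T/\sqrt t)$, and $\min\{t,T/\sqrt t\}\le\min\{T^{2/3},T/C\}$ for $t\ge t_0$. $\square$

**Lemma 3.6** (Smoothness and consistency). *If $\eta\le1/\sqrt T$, then $\mathrm{Reg}=\widetilde O(C)+O(\eta T)$.*

*Proof.* All checks pass in a clean run, so we may analyze the algorithm without them. Condition on an outcome of Step 1 for which Lemma 3.2 holds. Each increment $Y$ in Step 2 is a fresh sample from $Q_a\in\mathcal Q_a$, shifted by at most $\eta K$ in each coordinate. So $U$ decreases by at most $\Lambda\eta K$ per move in expectation. By Lemmas 3.3 and 3.1,
$$\mathbb E\,\Psi(x,z)\ge U(0,0)-\Lambda\eta T\ge\mathrm{OPT}-\widetilde O(C)-O(\eta T).$$
Apply Lemma 3.4 and add the reward of Step 1. $\square$

Theorem 1.1 follows from Lemma 3.6 when $\eta\le1/\sqrt T$, and from Lemma 3.5 otherwise.

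## 4 LOWER BOUNDS

In this section $\rho=1/2$. We write each cost vector as $(\mathbf 1+\zeta)/2$ with $\zeta\in[-1,1]^m$, so the void action has $\zeta=-\mathbf 1$.

If an algorithm exceeds a budget, we credit it with the reward of that round and count all later rounds as void. This can only reduce its regret. The consumption of each resource is at most $B+1$, so the sum of $\zeta$ over the $T$ rounds is at most 2 in each coordinate.

### 4.1 THE INSTANCES

The parameters are $\theta_1,\theta_2\in[1/2,1]$, $\delta\in[0,1/2]$, and an integer $h\ge0$ with $S:=100h^2\le T/4$. Put $\mu=h/T$ and $p=S/T$.

Each round independently draws a uniform sign $s$, a Bernoulli reward, and vectors $\omega^1,\omega^2\in\mathbb Z^3$. The vector $\omega^i$ is zero with probability $1-\theta_i$, and is otherwise uniform on the six signed unit vectors.

| Action | Reward | $\zeta_{1,2,3}$ | $\zeta_{4,5,6}$ | $\zeta_7$ | $\zeta_8$ | $\zeta_9$ |
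|---|---|---|---|---|---|---|
| $1$ | $1/2$ | $\omega^1$ | $0$ | $\mu$ | $-\mu$ | $-p$ |
| $1'$ | $\mathrm{Ber}(1/2+\delta)$ | $\omega^1$ | $0$ | $\mu$ | $-\mu$ | $0$ |
| $2$ | $1/2$ | $0$ | $\omega^2$ | $-\mu$ | $\mu$ | $-p$ |
| lottery | $1/2$ | $0$ | $0$ | $s$ | $-s$ | $1-p$ |

Besides these and the void action, there are eight *repair* actions. Repair $j\le 8$ has reward $7/16$ and $\zeta=-e_j-pe_9$. Pulls of $1$ and $1'$ have *type 1*, pulls of $2$ have *type 2*, and both types are called *core pulls*.

The idea is as follows. A good policy uses essentially one type, which creates an imbalance of about $\pm h$ in coordinate 7. To cancel it, the policy must play the lottery first and choose the type afterwards. Through resource 9, however, each lottery pull displaces $1/p$ pulls of $1'$. This is harmless if $\delta=0$ and expensive if $\delta\approx1/h$. Distinguishing the two cases takes about $h^2$ rounds, and by then changing type costs about $h$.

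Let $k_0,k_j,k_L,k'$ count the pulls of the void action, repair $j$, the lottery and $1'$. Let $\tau$ count the core pulls. Let $Z$ be the sum of $\zeta$ over core and lottery pulls, and let $g$ be the sum of $s$ over lottery pulls. Define the *loss*
$$L=\sum_{j=1}^8(k_j+k_0).$$
The expected reward is
$$T/2+\delta\,\mathbb Ek'-\mathbb EL/16. \tag{4.1}$$
Resource $j\le8$ gives $k_j+k_0\ge Z_j-2$. Together with the constraint from resource 9, this yields
$$L\ge\sum_{j\le6}Z_j^++|Z_7|-16,\qquad k_L\le p(T-k')+k_0+2. \tag{4.2}$$
In particular,
$$T-\tau\le S+2+L. \tag{4.3}$$

Let $q_r$ be the law after $r$ steps of the walk on $\mathbb Z$ that starts at 0, moves by $+1$ or $-1$ with probability $1/12$ each, and otherwise stays put. Let $\kappa_r=\sum_yq_r(y)|y|$. Then $\kappa_T\le\sqrt{T/6}$ and $\kappa_{r+1}-\kappa_r=q_r(0)/6=O(r^{-1/2})$.

Call an instance *basic* if $\delta=0$ and one of the following holds: $\theta_1=\theta_2=1/2$, or $h=0$ and $\min_i\theta_i=1/2$.

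**Lemma 4.1.** *Every instance has $\mathrm{OPT}\ge(1/2+\delta)T-O(\sqrt T)$. On a basic instance, every algorithm satisfies*
$$16\,\mathrm{Reg}\ge\mathbb EL-\tfrac32\kappa_T-h/100-O(1+h^2/\sqrt T).$$

*Proof.* For a basic instance, consider the following policy.

1. Play the lottery until $|g|=h$ or it has been played $S$ times.
2. Choose an action $i\in\{1,2\}$ with $\theta_i=1/2$ and $\zeta_7g\le0$. Repeat it until the first round $t$ with $t+\sum_{j\le8}Z_j^+\ge T-11$.
3. Play each repair $j$ exactly $\lceil Z_j^+\rceil$ times, and then play the void action.

The quantity in the second step grows by at most 3 per round. So the repairs fit within the horizon and leave at most 11 void rounds. The total of $\zeta$ is nonpositive in every coordinate, so no budget is exceeded. Also $L\le\sum_{j\le6}Z_j^++|Z_7|+O(1)$.

Only three of the first six coordinates move. Each is a centered walk stopped by time $T$, and contributes at most $\kappa_T/2$ in expectation. For coordinate 7,
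$$|Z_7|=\big||g|-\mu\tau\big|\le(h-|g|)+\mu(T-\tau).$$
A simple random walk hits $\pm h$ in expected time $h^2$, so Markov's inequality gives $\mathbb E(h-|g|)\le h/100$. Moreover, $\mu\le1/\sqrt T$ and $\mathbb E(T-\tau)\le S+O(\sqrt T)$. The policy thus has expected loss at most $\frac32\kappa_T+h/100+O(1+h^2/\sqrt T)$, and (4.1) gives the second claim.

For the first claim, skip the lottery and use action $1'$ in the second step. This policy is feasible and has $\mathbb E(T-k')=O(\sqrt T)$. $\square$

### 4.2 THE COST OF USING BOTH TYPES

Fix any algorithm. After its run, add imaginary pulls of action 1, with fresh inputs, until there are $T$ core pulls. Let $X_k\in\mathbb Z^6$ be the sum of the first six coordinates of $\zeta$ over the first $k$ core pulls.

Let $W^i_k$ be the sum of $\omega^i$ over the first $k$ pulls of type $i$, continued forever with independent steps. Actions are chosen before inputs are drawn, so each $W^i$ is a lazy simple random walk on $\mathbb Z^3$.

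Put $H=T-S-\lceil T^{3/5}\rceil$. Let $\nu_i$ count the pulls of type $i$ among the first $H$ core pulls, so that $X_H=(W^1_{\nu_1},W^2_{\nu_2})$. Writing $i_k$ for the type of the $k$-th core pull, define
$$M=\min_i\|W^i_{\nu_i}\|_\infty,\qquad J=\mu(\nu_1-\nu_2)+g,$$
$$\Gamma=\sum_{k=0}^{H-1}\big(\theta_{i_{k+1}}-\tfrac12\big)\,q_{H-k-1}(X_{k,1}+X_{k,4})\ \ge0 .$$
These measure, respectively, the use of both types, the imbalance in coordinate 7, and the use of a type with excess variance.

**Lemma 4.2.** *On a basic instance,*
$$16\,\mathrm{Reg}\ge\mathbb E\big[M/6+|J|+\Gamma/36\big]-h/100-O(h^2/\sqrt T+T^{1/10}).$$

*Proof.* We first pass from the random time $\tau$ to the fixed time $H$. Let $\sigma=\max\{\tau,H\}$. If $\tau\ge H$, then $|Z_7-J|\le\mu(T-H)$, and (4.2) gives
$$L\ge\sum_{j\le6}X_{\sigma,j}^++|J|-\mu(T-H)-16 .$$
If $\tau<H$, then $L\ge T^{3/5}-2$ by (4.3). The same inequality then holds on the overwhelmingly likely event that $\|X_H\|_1+|J|=O(\ell\sqrt T)$.

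Let $\mathcal G_k$ contain everything up to the choice of the $(k+1)$-st core pull, excluding that round's input, and let $\mathcal G_T$ contain the whole extended run. Then $X_k$ is a martingale and $\sigma\in[H,T]$ is a stopping time. Hence
$$\mathbb E\sum_jX_{\sigma,j}^+\ge\mathbb E\sum_jX_{H,j}^+=\tfrac12\mathbb E\|X_H\|_1,$$
and therefore
$$\mathbb EL\ge\tfrac12\mathbb E\|X_H\|_1+\mathbb E|J|-O\big((T-H)/\sqrt T\big). \tag{4.4}$$

Next fix $a\in\{1,2,3\}$, $b\in\{4,5,6\}$ and a sign, and put $Y_k=X_{k,a}\pm X_{k,b}$. A pull of type $i$ moves $Y$ by a uniform sign with probability $\theta_i/3$. Define $\phi_r(y)=\sum_xq_r(x)|y+x|$. Its second difference in $y$ is $2q_r(y)$, and $\phi_{r+1}=\phi_r+q_r/6$. Thus
$$\mathbb E[\phi_{H-k-1}(Y_{k+1})\mid\mathcal G_k]-\phi_{H-k}(Y_k)=\tfrac13\big(\theta_{i_{k+1}}-\tfrac12\big)q_{H-k-1}(Y_k).$$
Summing over $k$ gives $\mathbb E|Y_H|\ge\kappa_H$ for every choice of $a$, $b$ and the sign. For $Y_k=X_{k,1}+X_{k,4}$ it gives $\mathbb E|Y_H|=\kappa_H+\mathbb E\Gamma/3$.

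Now sum the identity
$$|x|+|y|=\tfrac12\big(|x+y|+|x-y|\big)+\min\{|x|,|y|\}$$
over the nine pairs $(X_{H,a},X_{H,b})$. One of the minima equals $M$, so
$$3\,\mathbb E\|X_H\|_1\ge9\kappa_H+\mathbb E\Gamma/6+\mathbb EM .$$
Substitute this into (4.4), use $\kappa_T-\kappa_H=O((T-H)/\sqrt T)$, and apply Lemma 4.1. $\square$

The learner might try to make $M$ small by returning one walk to the origin before abandoning it. The following classical estimate rules this out (cf. Dvoretzky and Erdős [1951]). It is the reason for using three resources per type.

**Lemma 4.3.** *There is an absolute constant $c_0$ such that, for all $r\ge1$ and integers $N\ge1$,*
$$\Pr\big(\|W^i_k\|_\infty\le r\text{ for some }k\ge N\big)\le c_0r/\sqrt N .$$

*Proof.* Point probabilities at time $k$ are $O(k^{-3/2})$, uniformly in $\theta_i\in[1/2,1]$. So the expected number of $k\ge N$ with $\|W_k^i\|_\infty\le3r$ is $O(r^3/\sqrt N)$. Now condition on a first time $k\ge N$ with norm at most $r$. By Chebyshev's inequality, each of the next $\lfloor r^2\rfloor$ positions has norm at most $3r$ with probability at least $3/4$. Comparing the two counts proves the claim. $\square$

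In the next two subsections, $E_i$ is the event that at least $N$ of the first $4N$ rounds are pulls of type $i$. We always choose $N$ with $4N\le H$, so $E_i$ implies $\nu_i\ge N$.

### 4.3 CONSISTENCY VERSUS ROBUSTNESS

**Lemma 4.4.** *There is a constant $c\in(0,1)$ with the following property. For every integer $h\in[T^{1/3},c\sqrt T]$ there are instances $P_0,P_1$, at total variation distance at most $1/h$, such that every algorithm given the same prediction on both has*
$$\mathrm{Reg}(P_0)\ge h/32\qquad\text{or}\qquad \mathrm{Reg}(P_1)=\Omega(T/h).$$

*Proof.* Let $N=Ah^2$, where $A\ge1$ is an integer constant with $12c_0/\sqrt A\le1/100$. We choose $c$ after $A$, small enough in particular that $N,S\le T/1000$.

Both instances have $\theta_1=\theta_2=1/2$. In $P_0$ we set $\delta=0$, and in $P_1$ we set $\delta=1/(400\sqrt N)$. The laws of the first $4N$ inputs have Kullback–Leibler divergence at most $16N\delta^2$. By Pinsker's inequality, their total variation distance is at most $1/100$.

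Let $F$ be the event that the lottery is played more than $h^2/100$ times in the first $4N$ rounds.

*Case 1: $P_0(F)\ge1/50$.* Then $P_1(F)\ge1/100$. By Lemma 4.1 and (4.1),
$$\mathrm{Reg}(P_1)\ge\mathbb E_1\big[\delta(T-k')+k_0/2\big]-O(\sqrt T).$$
The bracket is nonnegative. On $F$, (4.2) shows that it is at least
$$\min\{\delta/p,\,1/2\}\,(h^2/100-2)=\Omega\big(\min\{T/h,\,h^2\}\big)=\Omega(T/h),$$
where the last step uses $h\ge T^{1/3}$. The implied constants do not depend on $c$, and $T/h\ge\sqrt T/c$. For small $c$ we obtain $\mathrm{Reg}(P_1)=\Omega(T/h)$.

*Case 2: $P_0(F)<1/50$.* We work under $P_0$ and may assume $\mathrm{Reg}(P_0)\le h$. Lemma 4.1 then gives $\mathbb EL=O(\sqrt T)$. Outside $F\cup E_1\cup E_2$, at least $N\ge T^{2/3}$ rounds use a repair or the void action, so $L\ge T^{2/3}$. By Markov's inequality this has probability $o(1)$. Hence the event
$$G=(E_1\cup E_2)\setminus F$$
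has probability at least $0.97$.

Let $\chi=1$ on $E_1$ and $\chi=-1$ otherwise. Let $I$ indicate that one of the two walks has norm at most $12h$ at some time $k\ge N$. By Lemma 4.3, $\mathbb EI\le1/50$. We claim that on $G$,
$$M/6+\chi\mu(\nu_1-\nu_2)\ge0.99h-2hI. \tag{4.5}$$
Take $\chi=1$, the other case being symmetric. Then $\nu_1\ge N$. If $\nu_2<N$, then $\mu(\nu_1-\nu_2)\ge\mu(H-2N)\ge0.99h$. If $\nu_2\ge N$, then $M/6\ge2h(1-I)$ and $\mu(\nu_1-\nu_2)\ge-h$. This proves (4.5).

Let $g_t$ be the lottery sum after round $t$. It is a martingale, and $G$ and $\chi$ are determined by round $4N$. Therefore
$$\mathbb E[\chi g\mathbf 1_G]=\mathbb E[\chi g_{4N}\mathbf 1_G]\ge-\mathbb E\big[|g_{4N}|\mathbf 1_{F^c}\big]\ge-h/10 .$$
For the last step, stop the martingale after $\lfloor h^2/100\rfloor$ lottery pulls. Its value at time $4N$ has second moment at most $h^2/100$ and equals $g_{4N}$ on $F^c$.

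Since $|J|\ge\chi J$, we conclude that
$$\mathbb E[M/6+|J|]\ge(0.99\cdot0.97-0.04-0.1)\,h\ge0.8h .$$
Lemma 4.2 gives $16\,\mathrm{Reg}(P_0)\ge0.79h-O(ch+T^{1/10})$, which is at least $h/2$ for small $c$. $\square$

*Proof of Theorem 1.2.* Let $h=\lceil\max\{1/\eta,\,33C,\,T^{1/3}\}\rceil$. We must show regret $\Omega(T/h)$.

If $h\le c\sqrt T$, give the algorithm the perfect prediction for $P_0$ from Lemma 4.4. Its regret on $P_0$ is at most $C<h/32$, so its regret on $P_1$ is $\Omega(T/h)$. The prediction error on $P_1$ is at most $1/h\le\eta$ in either measure.

If $h>c\sqrt T$, the usual two-point bound suffices. Let $\Delta=c/(10h)\le1/(10\sqrt T)$. Take two cost-free actions whose rewards are predicted to be independent fair coins, and let all other actions be void. Let the true means be $1/2+\Delta$ and $1/2-\Delta$, in either order. The prediction error is at most $2\Delta\le\eta$. By Pinsker's inequality, the laws of the input sequence under the two orders are within total variation distance $1/2$. Under one of them the algorithm misses the better action at least $T/4$ times in expectation, which costs $\Omega(\Delta T)=\Omega(T/h)$. $\square$

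### 4.4 PERFECTLY PREDICTED MEANS

*Proof of Theorem 1.3.* Set $h=\delta=0$, $N=\lceil\sqrt T\rceil$ and $\varepsilon=1/(100\sqrt N)$. For $i\in\{1,2\}$, let $P_i$ have $\theta_i=1/2+\varepsilon$ and $\theta_{3-i}=1/2$. Both instances are basic and have the same means. The laws of their first $4N$ inputs have divergence at most $32N\varepsilon^2$, and hence total variation distance at most $0.04$.

We may assume $\mathrm{Reg}(P_1)\le T^{1/4}$. By Lemma 4.1,
$$\mathbb E_1L\le\tfrac32\sqrt{T/6}+O(T^{1/4})\le0.62\sqrt T.$$
Outside $E_1\cup E_2$, (4.3) gives $L\ge2N-2$. Markov's inequality yields $P_1(E_1\cup E_2)\ge2/3$. So some $i$ has $P_1(E_i)\ge1/3$, and then $P_i(E_i)\ge1/4$. We work under this $P_i$, in which type $i$ has the larger variance.

By Lemma 4.3 and Kolmogorov's maximal inequality, there are constants $r_0,r_1>0$ such that, with probability at least $7/8$, both walks satisfy
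$$\|W_k\|_\infty>r_0\sqrt N\ \text{ for all }k\ge N,\qquad \|W_k\|_\infty\le r_1\sqrt T\ \text{ for all }k\le T .$$
With probability at least $1/8$, this event and $E_i$ both occur. There are then two possibilities.

- If $\nu_{3-i}\ge N$, then $M\ge r_0\sqrt N=\Omega(T^{1/4})$.
- Otherwise, at least $\lfloor H/2\rfloor-N$ of the first $\lfloor H/2\rfloor$ core pulls have type $i$. We have $|X_{k,1}+X_{k,4}|\le2r_1\sqrt T$ throughout. By the local central limit theorem, each of these pulls contributes $\Omega(\varepsilon/\sqrt T)$ to $\Gamma$. Hence $\Gamma=\Omega(\varepsilon\sqrt T)=\Omega(T^{1/4})$.

Lemma 4.2 now gives $\mathrm{Reg}(P_i)=\Omega(T^{1/4})$. $\square$

### 4.5 PERFECTLY PREDICTED EQUILIBRIA

The expected Lagrangian game has payoff $\bar f\cdot\xi+\lambda(\rho-\bar c\,\xi)$. The maximizer chooses a distribution $\xi$ over actions, and the minimizer chooses $\lambda\in[0,1/\rho]$.

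*Proof of Theorem 1.4.* Let $\Delta=c'/\sqrt T$ for a small constant $c'>0$. Action 1 has reward $1/2$ and cost $\mathrm{Ber}(1/2)$. Actions 2 and 3 have cost exactly $1/2$ and independent Bernoulli rewards. In instance $P_a$, where $\{a,b\}=\{2,3\}$, action $a$ has mean reward $1/2-\Delta$ and action $b$ has mean reward $1/2-2\Delta$. In both instances the equilibria are exactly the pairs $(e_1,\lambda)$ with $\lambda\in[0,1]$.

Let $k_0,\dots,k_3$ count the pulls, with index 0 for the void action. Let $Z$ be the sum of $\zeta\in\{\pm1\}$ over the pulls of action 1. Then $k_0\ge Z^+-2$, $\mathbb EZ=0$ and $\mathbb EZ^2=\mathbb Ek_1$. Burkholder's inequality gives $\mathbb EZ^4=O(\mathbb Ek_1^2)=O(T\,\mathbb Ek_1)$. By Hölder's inequality,
$$(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4,$$
so $\mathbb E|Z|=\Omega(\mathbb Ek_1/\sqrt T)$. For small $c'$ this implies $\mathbb Ek_0\ge8\Delta\,\mathbb Ek_1-2$.

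Always playing $a$ is feasible, so
$$\mathrm{Reg}(P_a)\ge\mathbb E_a\big[(\tfrac12-\Delta)k_0-\Delta k_1+\Delta k_b\big]\ge\Delta\,\mathbb E_a[T-k_a]-\tfrac12,$$
where we used $\frac12-\Delta\ge\frac14+\Delta$. For small $c'$, Pinsker's inequality puts the two laws of the input sequence within total variation distance $1/2$. Thus $\mathbb E_2k_2+\mathbb E_3k_3\le3T/2$, and one of the instances has regret at least $\Delta T/4-1/2$. $\square$

## 5 CONCLUSIONS

Against the optimal dynamic policy, stochastic BwK has a consistency–robustness trade-off even under full feedback. For predicted means and constant problem parameters, we determined it up to logarithmic factors, with lower bounds that use nine resources. The best consistency is $T^{1/4}$, and consistency $C\le\sqrt T$ costs robustness $\min\{T^{2/3},T/C\}$.

We do not know the trade-off for a single resource, or whether predictions of the entire distribution allow consistency below $T^{1/4}$ together with robustness $T^{2/3}$. Matching upper bounds for bandit feedback and an efficient version of Algorithm 1 also remain open.
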